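\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem \ref{thm:upper}}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newfloat{algorithm}{h}{lop}
\floatname{algorithm}{Algorithm}
\newcommand{\algobox}[1]{\begin{center}\setlength{\fboxsep}{6pt}%
\fbox{\begin{minipage}{0.88\linewidth}#1\end{minipage}}\end{center}\vspace{-0.4cm}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Pool}{\textsc{Pool}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{A Short Proof of the Quadratic Speedup\\ for Optimizable Experts}
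\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan and Koren showed that a learner with an offline optimization oracle can reach average regret $\epsilon$ against $N$ experts in total time $\tO(\sqrt N/\epsilon^2)$.
We give a short, self-contained proof of this theorem.
The difficult part of the original argument is a hierarchy of sliding-window algorithms for tracking the leading experts.
We replace it by one update rule with no parameters: draw two experts with probabilities inversely proportional to their scores, play the first, and rescale the score of the second.
Its analysis consists of computing the expectation of each score and bounding the product of all the scores.
The resulting algorithm makes five oracle calls and takes $O(\log N)$ time per round, and its regret bound is slightly better than the original one.
\end{abstract}

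\section{Introduction}

In prediction with expert advice, a player repeatedly selects one of $N$ experts and pays that expert's loss, aiming to do nearly as well as the best single expert.
Multiplicative weights \citep{LW94,FS97} achieves this after a number of rounds that is logarithmic in $N$, but every round takes time linear in $N$.
When $N$ is large, one would like to hand this work to an offline solver that finds the best expert on past data.

\citet{HK16} determined how much such a solver can save.
Their main theorem says that, if the solver is a constant-time oracle, average regret $\epsilon$ is attainable in total time $\tO(\sqrt N/\epsilon^2)$.%
\footnote{The notation $\tO$ suppresses polylogarithmic factors. Logarithms are natural unless a base is shown.}
They also showed that the exponent of $N$ is optimal.

Most of their proof concerns the case in which only $L$ different experts ever take the lead.
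There the player must obtain total regret $\tO(\sqrt{LT})$ in $T$ rounds while reading very few losses per round.
Their solution runs about $\log_2 L\cdot\log_2 T$ sliding-window algorithms, one for each buffer size and time scale, under a master algorithm.
Its analysis divides time into epochs according to the lifetimes of the leaders and matches each epoch to one of these algorithms.
The complete proof uses three variants of multiplicative weights and seven lemmas.
This raises a question:
\emph{can the leaders be tracked by a single rule that needs no guess of any scale?}

We show that they can.
Our rule has no windows and no learning rate, and it knows neither $L$ nor $T$.
Its analysis is one lemma followed by a short induction, with no epochs.
The same lemma also handles the other learner in Hazan and Koren's scheme, which competes with a random sample of experts.
Their theorem then follows in full, with smaller logarithmic factors in both regret and running time.
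The only outside facts we use are the inequalities of Jensen and Cauchy--Schwarz and the standard properties of balanced search trees.

\subsection{Related Work}

\paragraph{Optimizable experts.}
The closest work is \citet{HK16}, whose proof of the upper bound is the only one we know.
We keep its outer plan: sample about $\sqrt N$ experts, split time at a round on which a sampled expert leads, and combine one learner for each part.
They relate this plan to the local-search algorithm of \citet{Aldous83}.
Our contribution is the rule in Section~\ref{sec:pool} and its analysis, together with a restart that lets the leader-tracking learner begin exactly at the split.
We combine the two learners by the gradient method of \citet{Zinkevich03}.

\paragraph{Growing sets of experts.}
With full information, \citet{GCGM13} study branching experts and sequences with few leaders, and \citet{MM17} study comparators that switch only to newly arrived experts.
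Our induction uses a comparator of this kind, and it telescopes as in the be-the-leader argument of \citet{KV05}.
The algorithms for growing sets just mentioned read the loss of every current expert on each round, which is too slow here.

\paragraph{Learning from few observations.}
Drawing an additional expert only to observe its loss is an established technique \citep{AMS12,SBCA14}, and Hazan and Koren use it too.
\citet{LZCZWH24} obtain low regret on every interval from two observations per round, and \citet{BGWWZ26} handle changing pools of experts under limited information.
Both combine learners at several time scales.

\paragraph{Logarithmic barriers.}
Probabilities that are reciprocals of scores, with a potential that sums logarithms, come from log-barrier mirror descent \citep{FLLST16,ALNS17,WL18}.
That method solves for a normalizing constant on each round, and thereby changes every coordinate.
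Our rule replaces this step by an upward drift applied to one random coordinate, in the spirit of the moving barrier of \citet{BSS12}.
Multiplying by an affine function of a loss difference is familiar from the Prod algorithms \citep{CMS07,GSV14}, which \citet{ZM24} adapt to the log-barrier.

\section{Formal Setup and Statement of Results}

We work in the optimizable experts model of \citet{HK16}.
The experts form the set $[N]=\{1,\dots,N\}$, with $N\ge2$.
An oblivious adversary fixes a loss function $\ell:[N]\times\mathcal Y\to[0,1]$ and actions $y_1,\dots,y_T\in\mathcal Y$.
On round $t$ the player selects $x_t\in[N]$ and then sees $y_t$.
Write
\[
f_t(x)=\ell(x,y_t),\qquad F_t=\min_{x\in[N]}\sum_{s=1}^t f_s(x).
\]
The expected average regret is $R(T)=\frac1T\big(\sum_{t=1}^T\E[f_t(x_t)]-F_T\big)$.
The player can access $\ell$ only through the following two oracles.

\begin{definition*}[value and optimization oracles]
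The call $\Val(x,y)$ returns $\ell(x,y)$.
For a distribution $q$ on $\mathcal Y$, given as a list of atoms, $\Opt(q)$ returns an arbitrary but fixed minimizer of $x\mapsto\E_{y\sim q}[\ell(x,y)]$.
Each call costs $O(1)$ time.
\end{definition*}

As in the original paper, arithmetic on reals and random draws have unit cost, and the list of past actions is maintained incrementally.
One call to $\Opt$ after round $t$ therefore gives, in $O(1)$ time, a \emph{leader} $x_t^*$: an expert attaining $F_t$.
Our algorithm calls $\Opt$ for no other purpose, so $x_1^*,\dots,x_T^*$ do not depend on its randomness.
Since $F_0=0$, any expert may serve as $x_0^*$.

\subsection{Main Results}

We prove the following form of Theorem~1 of \citet{HK16}.

\begin{theorem}\label{thm:upper}
For every $T\ge1$, Algorithm~\ref{alg:main} guarantees
\[
R(T)\;\le\;12\,N^{1/4}\sqrt{\frac{\log(2T+1)}{T}}\,.
\]
It takes $O(\log N)$ time per round, after $O(\sqrt N\log N)$ time to draw and store an initial sample.
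Consequently, expected average regret at most $\epsilon$ is attainable in total time $\tO(\sqrt N/\epsilon^2)$, for every $\epsilon>0$.
\end{theorem}

For comparison, the original bounds are $40N^{1/4}\log(NT)/\sqrt T$ on the regret and $O(\log^2N\log T)$ on the time per round.
The original algorithm also draws its sample before the first round.

For completeness we also prove the matching lower bound, their Theorem~2, for which we claim no novelty.

\begin{theorem}\label{thm:lower}
If an algorithm guarantees $R(T)\le\frac12$ for some horizon $T$, then on some instance its expected running time is at least $\lfloor\sqrt N\rfloor/16$.
\end{theorem}

Their separate results on adaptive adversaries and zero-sum games are not treated here.

\subsection{Overview of the Approach and Techniques}

We keep a pool of experts, each with a score that equals $1$ when the expert enters.
On round $t$ the player is credited with a \emph{subsidy} $\delta_t$.
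In expectation, the score of each expert then changes by that expert's loss, minus the player's loss, plus the subsidy.
Scores stay positive, so the regret against any expert, counted from its entry, is at most $1$ plus the subsidy paid since then.

The subsidy is the same for all experts.
We can therefore add these guarantees over disjoint stretches of time, with a different expert in each, and pay for the subsidy only once.
We compare with the final leader from the time it first led, then with the leader just before that time from the time \emph{it} first led, and so on.
With $L$ distinct leaders, the regret is at most $2L$ plus the total subsidy.

To bound the total subsidy, we look at the product of the scores.
Its logarithm gains at least $\delta_t^2/3$ on round $t$ in expectation, while each of the $L$ scores has expectation $O(T)$.
Hence $\sum_t\E[\delta_t^2]=O(L\log T)$, and the expected total subsidy is $O(\sqrt{LT\log T})$.

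For the general case we use two pools.
The first holds about $\sqrt N$ random experts and controls the regret until the last round on which one of them leads.
The second collects the leaders, and is restarted whenever a sampled expert leads.
After its last restart it receives only $O(\sqrt N)$ experts in expectation.

\section{Algorithms for Optimizable Experts}

\subsection{The Pool Algorithm}\label{sec:pool}

Algorithm~\ref{alg:pool} gives the update rule.
Experts may be inserted between rounds, and the pool must be nonempty whenever a round is played.

\begin{algorithm}[H]
\algobox{
\textbf{State:} a set $P\subseteq[N]$ and a score $a(x)$ for each $x\in P$

\smallskip
\textbf{To insert $x$:} if $x\notin P$, add it with $a(x)=1$; otherwise do nothing

\smallskip
\textbf{On round $t$:}
\begin{enumerate}[itemsep=2pt,topsep=2pt,leftmargin=0.7cm]
\item Let $\displaystyle h_t=\sum_{x\in P}\frac1{a(x)}$, \quad
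$\displaystyle p_t(x)=\frac1{h_t\,a(x)}$, \quad
$\displaystyle \delta_t=\frac{h_t}{1+h_t}$
\item Draw $x_t$ and $z_t$ independently from $p_t$, and play $x_t$
\item Multiply $a(z_t)$ by $m_t=1+h_t\big(\delta_t+f_t(z_t)-f_t(x_t)\big)$
\end{enumerate}
}
\caption{The \Pool{} algorithm.}
\label{alg:pool}
\end{algorithm}

The choice of $\delta_t$ gives two identities:
\begin{equation}\label{eq:identities}
1+h_t\delta_t-h_t=\frac1{1+h_t}\,,
\qquad
(1+h_t\delta_t)^2-h_t^2=\frac{1+h_t+h_t\delta_t}{1+h_t}=1+\delta_t^2 .
\end{equation}
By the first, $m_t\ge1/(1+h_t)$.
So all scores remain positive, the algorithm is well defined, and $0<\delta_t<1$.

To implement it, store $P$ in a balanced search tree in which each node records the sum of $1/a(x)$ over its subtree.
Then $h_t$ is found at the root, and a draw from $p_t$ is one descent through the tree.
Only one score changes per round.
Thus a round, an insertion and a membership test each take $O(\log N)$ time, and a round makes two calls to $\Val$.

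Inserting the leaders as they appear gives the following guarantee.
From now on, let $\Lambda=\log(2T+1)$, and note that $\Lambda>1$.

\begin{theorem}\label{thm:leaders}
Fix $0\le\tau\le T$.
Start \Pool{} after round $\tau$ with the single expert $x_\tau^*$, and insert $x_t^*$ after each later round $t$.
If there are $L$ distinct experts among $x_\tau^*,\dots,x_T^*$, then
\[
\sum_{t=\tau+1}^T\E[f_t(x_t)]\;\le\;F_T-F_\tau+2L+\sqrt{3LT\Lambda}\,.
\]
\end{theorem}

The proof rests on one lemma, which allows arbitrary insertions.

\begin{lemma}\label{lem:pool}
Run \Pool{} for at most $T$ rounds, with losses and insertions fixed in advance, and suppose that at most $L$ experts ever belong to the pool.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x$ enters the pool just before round $b+1$, then for all $t\ge b$ up to the end of the run,
\[
\sum_{s=b+1}^t\E[f_s(x_s)-\delta_s]\;\le\;1+\sum_{s=b+1}^t f_s(x).
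\]
\item Over the whole run, $\sum_t\E[\delta_t]\le\sqrt{3LT\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the random variables take finitely many values, so all expectations below exist.

(i) Consider a round $s>b$, and condition on the earlier rounds and on $x_s$.
The score of $x$ changes only if $z_s=x$.
This has probability $p_s(x)$, and the change is then
\[
a(x)\,h_s\big(\delta_s+f_s(x)-f_s(x_s)\big)=\frac{\delta_s+f_s(x)-f_s(x_s)}{p_s(x)}\,.
\]
Taking expectations and summing, the score $a_t(x)$ after round $t$ satisfies
\begin{equation}\label{eq:score}
\E[a_t(x)]=1+\sum_{s=b+1}^t\E\big[\delta_s+f_s(x)-f_s(x_s)\big].
\end{equation}
The left side is positive, which proves (i).

(ii) Given the earlier rounds, $x_t$ and $z_t$ are independent with the same law, so $r_t=f_t(z_t)-f_t(x_t)$ has the same law as $-r_t$.
Averaging over the two signs, and using $|r_t|\le1$ and \eqref{eq:identities}, we get
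\[
\E[\log m_t]
=\tfrac12\,\E\log\big((1+h_t\delta_t)^2-h_t^2r_t^2\big)
\ge\tfrac12\,\E\log(1+\delta_t^2)
\ge\tfrac13\,\E[\delta_t^2].
\]
The last step holds because $\log(1+u)\ge u\log2\ge\frac23u$ on $[0,1]$.

Every score starts at $1$, so the product of the final scores $a(x)$ equals $\prod_t m_t$.
By \eqref{eq:score}, each final score has expectation at most $2T+1$.
Jensen's inequality now gives
\[
\tfrac13\sum_t\E[\delta_t^2]\;\le\;\sum_t\E[\log m_t]\;=\;\sum_{x\in P}\E[\log a(x)]\;\le\;L\Lambda .
\]
By Cauchy--Schwarz, $\sum_t\E[\delta_t]\le\big(T\sum_t\E[\delta_t^2]\big)^{1/2}\le\sqrt{3LT\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaders}]
For $\tau\le t\le T$, let $L_t$ be the number of distinct experts among $x_\tau^*,\dots,x_t^*$, and let
\[
G_t=\sum_{s=\tau+1}^t\E[f_s(x_s)-\delta_s]-(F_t-F_\tau).
\]
By Lemma~\ref{lem:pool}(ii), it suffices to show that $G_t\le2L_t$, which we do by strong induction on $t$.

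Let $b\ge\tau$ be the first index with $x_b^*=x_t^*$.
This expert enters the pool just before round $b+1$.
It leads at both $b$ and $t$, so its loss on rounds $b+1,\dots,t$ is exactly $F_t-F_b$.
Lemma~\ref{lem:pool}(i) therefore says that $G_t\le G_b+1$.
If $b=\tau$, then $G_t\le1$ and we are done.
Otherwise $G_b\le G_{b-1}+1$, because losses are at most $1$, $\delta_b\ge0$ and $F_b\ge F_{b-1}$.
Also $L_{b-1}\le L_t-1$, by the choice of $b$.
Hence $G_t\le G_{b-1}+2\le2L_{b-1}+2\le2L_t$.
\end{proof}

\subsection{Main Algorithm}

Algorithm~\ref{alg:main} runs two copies of \Pool{} with independent draws.
Each copy updates its scores using its own two draws, whether or not its proposal is the one played.

\begin{algorithm}[H]
\algobox{
\textbf{Parameters:} $N$, $T$
\begin{enumerate}[itemsep=2pt,topsep=2pt,leftmargin=0.7cm]
\item Draw $K=\lceil\sqrt N\rceil$ experts independently and uniformly. Let $S$ be the set drawn, and let $x_0^*=\min S$
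\item Start a copy $\cA$ of \Pool{} on $S$ and a copy $\cB$ on $\{x_0^*\}$. Set $\lambda_1=0$
\item For $t=1,\dots,T$:
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item Let $u_t$ and $v_t$ be the experts proposed by $\cA$ and $\cB$. Play $x_t=v_t$ with probability $\lambda_t$, and $x_t=u_t$ otherwise
\item Update the scores of $\cA$ and $\cB$. With $g_t=f_t(v_t)-f_t(u_t)$, let $\lambda_{t+1}$ be the point of $[0,1]$ nearest to $\lambda_t-g_t/\sqrt T$
\item Obtain $x_t^*$, and empty the pool of $\cB$ if $x_t^*\in S$
\item Insert $x_t^*$ into $\cB$
\end{enumerate}
\end{enumerate}
}
\caption{Learning with an optimization oracle, using two pools.}
\label{alg:main}
\end{algorithm}

\begin{restated}[restated]
Algorithm~\ref{alg:main} has expected total regret at most $12N^{1/4}\sqrt{T\Lambda}$.
It takes $O(\sqrt N\log N)$ time to start and $O(\log N)$ time per round, and so reaches $R(T)\le\epsilon$ in total time $\tO(\sqrt N/\epsilon^2)$.
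\end{restated}

\begin{proof}
For the regret bound we may assume $T\ge\sqrt N$, since otherwise the total regret is at most $T\le N^{1/4}\sqrt T$.

First condition on $S$.
Let $\tau\in\{0,\dots,T\}$ be the last index with $x_\tau^*\in S$, and let $L$ be the number of distinct experts among $x_\tau^*,\dots,x_T^*$.
Both are now fixed.
The expert $x_\tau^*$ belongs to the pool of $\cA$ from the beginning, and $\cB$ starts afresh for the last time after round $\tau$.
Lemma~\ref{lem:pool} and Theorem~\ref{thm:leaders} give, respectively,
\begin{align}
\sum_{t\le\tau}\E[f_t(u_t)]&\le F_\tau+1+\sqrt{3KT\Lambda}\,,\label{eq:A}\\
\sum_{t>\tau}\E[f_t(v_t)]&\le F_T-F_\tau+2L+\sqrt{3LT\Lambda}\,.\label{eq:B}
\end{align}

Next we compare the player with the two copies, by the usual gradient descent calculation.
For $c\in\{0,1\}$, projecting onto $[0,1]$ does not increase the distance to $c$, so
\[
(\lambda_{t+1}-c)^2\le(\lambda_t-c)^2-\frac{2}{\sqrt T}\,(\lambda_t-c)\,g_t+\frac1T\,.
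\]
Summing over any interval of rounds gives $\sum_t(\lambda_t-c)g_t\le\sqrt T$.
Averaged over the coin in step 3(a), the player's loss is $f_t(u_t)+\lambda_tg_t=f_t(v_t)+(\lambda_t-1)g_t$.
Take $c=0$ for $t\le\tau$ and $c=1$ for $t>\tau$, and add \eqref{eq:A} and \eqref{eq:B}.
This shows that the expected total regret given $S$ is at most
\begin{equation}\label{eq:givenS}
2\sqrt T+1+2L+\sqrt{3KT\Lambda}+\sqrt{3LT\Lambda}\,.
\end{equation}

Now we average over $S$.
Read $x_T^*,x_{T-1}^*,\dots,x_1^*$ in this order, and list the distinct experts as they appear.
The list does not depend on $S$.
If $L>j$, then the list has at least $j$ entries and $S$ misses the first $j$ of them.
This has probability at most $e^{-jK/N}\le e^{-j/\sqrt N}$, so
\[
\E[L]=\sum_{j\ge0}\Pr(L>j)\le\sum_{j\ge0}e^{-j/\sqrt N}\le1+\sqrt N .
\]
Thus $K$ and $\E[L]$ are both at most $2\sqrt N$.
By concavity of the square root, the expectation of \eqref{eq:givenS} is at most
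\[
2\sqrt T+1+4\sqrt N+2\sqrt6\,N^{1/4}\sqrt{T\Lambda}
\;\le\;(7+2\sqrt6)\,N^{1/4}\sqrt{T\Lambda}
\;\le\;12\,N^{1/4}\sqrt{T\Lambda}\,,
\]
where we used $\sqrt N\le N^{1/4}\sqrt T$ and $\Lambda>1$.

Finally, consider the running time.
Starting $\cA$ takes $K$ insertions.
Each round makes four calls to $\Val$, one call to $\Opt$, and a constant number of tree operations.
In particular, the test $x_t^*\in S$ is a lookup in the tree of $\cA$, and emptying $\cB$ only requires dropping the pointer to its tree.
For $0<\epsilon<1$, a horizon $T=O(\sqrt N\epsilon^{-2}\log(N/\epsilon))$ makes $R(T)\le\epsilon$, and the total time is $O(\sqrt N\epsilon^{-2}\log(N/\epsilon)\log N)$.
For $\epsilon\ge1$, any single play suffices.
\end{proof}

\section{Lower Bound}

This section is independent of the upper bound.
The instance is from Appendix~A of \citet{HK16}, and a short direct analysis also appears in \citet[Theorem~14.1]{HazanBook}.
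As in those proofs, an index must be written down, at unit cost, before it is first played or used in an oracle input.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor\sqrt N\rfloor$.
Every round takes at least one unit of time, so we may assume $T\le n$.
Take $\mathcal Y=[N]$.
For $i=1,\dots,n$, independently choose a \emph{mark} $y_i$ uniformly from the block $\{(i-1)n+1,\dots,in\}$.
Set $\ell(x,y)=0$ if $x$ and $y$ are marks with $x\ge y$, and $\ell(x,y)=1$ otherwise.
Let $\Opt(q)$ be the largest mark in the support of $q$, or $1$ if there is none.
This is a valid answer, since it has zero loss on every mark in the support and all experts have loss $1$ on the other actions.
The adversary plays $y_t$ on round $t$, so expert $y_n$ has total loss zero.

Call a written index a \emph{hit} if it is a mark that the adversary has not yet played.
Consider a modified run in which the oracles treat only the marks played so far as marks.
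An oracle's answer depends on the instance only through which of its input indices are marks, so the real and modified runs agree up to and including the first hit.
Whenever the modified run writes an index, the unplayed marks are still uniform in their blocks, given everything the algorithm has seen.
The index lies in at most one block, so it is a hit with probability at most $1/n$.
Hence, in either run, the first $\lfloor n/4\rfloor$ written indices include a hit with probability at most $\frac14$.

A real run with no hit loses $1$ on every round and has average regret $1$.
Regret is never negative on this instance, so the guarantee $R(T)\le\frac12$ forces a hit with probability at least $\frac12$.
The algorithm therefore writes more than $n/4$ indices with probability at least $\frac14$.
Its expected time is at least $n/16$ on average over the marks, and hence also for some fixed choice of them.
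\end{proof}

\end{document}
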